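# Almost-Polynomial Lower Bounds for Online Placement of Geo-distributed ML Jobs with Non-metric Link Costs or Cumulative Volume Discounts

Claude

*Autonomous unpublished manuscript*

**Abstract**—A geo-distributed machine learning (ML) job ships data to workers, connects the workers to a parameter server, and pays to be deployed in each new data center. Li et al. formulated the online placement of such jobs and gave a competitive ratio that depends on prices and data volumes. We show that no ratio polylogarithmic in the size of the instance is achievable, even with unlimited computation. In their model, where link costs need not form a metric, every randomized online algorithm has competitive ratio $R^{\Omega(1/\log\log R)}$ on $R$ data centers. This holds with one job, at most $R$ time slots, and polynomially bounded numbers. We also study discounts by a factor $\rho$ on cumulative usage, when each job selects a bundle of data centers from an explicit menu. Ignoring the discount is $\rho$-competitive, and on instances of size $\rho^{O(\log\log\rho)}$ every online algorithm has ratio $\Omega(\rho/\log\log\rho)$. Both results come from a lower bound for online covering with explicitly listed bundles. For instances of size $N$, the strongest earlier unconditional bound we know of is $\exp(\Omega(\sqrt{\log N}))$. We raise it to $N^{\Omega(1/\log\log N)}$, and to $\exp((\log N)^{1-\varepsilon})$ for bundles of $O(1/\varepsilon)$ resources. No complexity assumption is used.

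**Index Terms**—Geo-distributed Machine Learning; Online Placement; Volume Discounts; Competitive Lower Bounds; Low-Degree Testing

## 1 Introduction

When training data are produced in many regions, an ML job must be spread over several data centers (DCs). Its workers need cheap access to the data, and all of them need cheap access to one parameter server (PS). Cloud costs also reward concentration. A job that is already deployed in a DC can add workers there without being deployed again, and providers lower their unit prices as usage grows.

Li et al. [1] proposed a broker that makes these placement decisions online. Their algorithm regularizes a linear relaxation and rounds its solution. The ratio they state depends on prices, worker capacities and data volumes. This leaves a basic question open: *how much must a broker lose by not knowing the future, as a function of the size of the instance alone?*

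For the covering problems on which this approach was developed, the loss is polylogarithmic [2], [3], [4]. One would expect the same here, at least if the broker may use unlimited computation. We show that the loss is almost polynomial. The cause is that a job needs a *compatible group* of DCs, and the PS decides which groups are compatible. Our contributions are as follows.

First, in the placement model of [1], every randomized online algorithm has competitive ratio $R^{\Omega(1/\log\log R)}$ (Theorem 5). The instances have $R$ DCs, a single job, at most $R$ slots, and symmetric link costs in $\{0,1\}$. Data volumes and the deployment cost are at most $R^2$. The link costs violate the triangle inequality, which [1] does not assume. An asymmetric variant satisfies the directed triangle inequality.

Second, we consider discounts that accumulate over a billing period, whereas [1] applies them slot by slot. Each job selects a bundle of DCs from an explicit menu, and the discounted price is $1/\rho$ of the list price. A broker that disregards the discount is $\rho$-competitive. On instances of size $\rho^{O(\log\log\rho)}$, no broker improves on this by more than a factor $O(\log\log\rho)$ (Theorem 4).

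Third, we consider online covering in which each request lists some bundles of resources and one bundle must be bought in full. On instances of size $N$ we prove a lower bound of $N^{\Omega(1/\log\log N)}$. For bundles of $O(1/\varepsilon)$ resources we prove $\exp((\log N)^{1-\varepsilon})$ (Theorem 3). The closest earlier result is the $\exp(\Omega(\sqrt{\log N}))$ bound of Hoppenworth, Long, Mahabadi and Tarnawski [5], which uses bundles of two resources.

Last, the method is to use composition of probabilistically checkable proofs (PCPs) against an online algorithm. The adversary hides a polynomial and reveals one of its values per phase. The requests of a phase check that the algorithm owns a table of a polynomial with that value. The check stays sound when the algorithm buys many candidates for every table entry.

Sec. 2 discusses earlier work and Sec. 3 defines the problems. Sec. 4 constructs the check, and Sec. 5 turns it into a hard request sequence. Sec. 6 derives the three lower bounds, and Sec. 7 concludes.

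## 2 Related Work

**Online placement and regularization.** Buchbinder, Chen and Naor [2] introduced the regularization method that [1] applies. Online set cover and non-metric facility location admit ratio $O(\log m\log n)$, for $m$ sets or facilities and $n$ requests [3], [4]. Our result does not conflict with the ratio stated in [1]. That ratio divides by the smallest data volume at any DC, so it is infinite on our instances.

**Economies of scale.** Online buy-at-bulk network design has a polylogarithmic ratio in undirected graphs [6]. Nagarajan and Wang [7] allow each request an arbitrary collection of bundles. They give a price-dependent ratio and a matching lower bound for deterministic algorithms. Theorem 4 concerns randomized algorithms and explicit menus of controlled size.

**Lower bounds for online covering.** Levin [8] shows that $\log m\log n$ is nearly optimal for randomized online set cover. Doron-Arad and Naor [9] prove a lower bound of order $\sqrt m$. By [3], a bound of that kind requires exponentially many requests. In all our results the number of requests counts toward the size of the instance.

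Hoppenworth et al. [5] prove an unconditional $\exp(\Omega(\sqrt{\log n}))$ bound for online directed Steiner network, with a consequence for submodular-cost covering. They go through a weighted online Min-Rep problem, built from a hidden low-degree polynomial with labels on points and lines. The outer layer of our construction follows this plan. A label on a line stores a whole univariate polynomial, so a large degree makes the instance large. We replace these labels by a recursive encoding. We do not improve their bound for Steiner network or for bundles of two resources. Offline, covering with bundles is the red-blue set cover problem [10].

**PCPs with small error.** Sec. 4 adapts known ideas.

- The near-transitivity argument in Lemma 3 is due to Raz and Safra [11].
- Local readers and degree reduction by substituting powers come from Dinur, Fischer, Kindler, Raz and Safra [12].
- Decoding relative to a random point, so that errors add under composition, is the idea behind the distributional soundness of Dinur, Harsha and Kindler [13].
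- Enforcing a claimed value by subtracting it is related to the quotient technique of [14].

We need a version of these tools that handles lists of labels and reads only two additional cells per level, so we prove it in full. Fleming and Yoshida [15] earlier used PCP reductions to obtain unconditional lower bounds, for the sensitivity of approximation algorithms.

## 3 Models and Formulation

### 3.1 Placement Model and Cost Structure

We recall the model of [1] for one job, with unit worker capacity and unit parameter traffic per worker. A lower bound for this case applies to the general model.

There are $R$ DCs and $T$ slots. Sending one unit from DC $u$ to DC $u'$ costs $d(u,u')\ge0$, and $d(u,u)=0$. In each slot the algorithm observes the data volume at every DC. It ships all data to DCs for processing, runs at least one worker per unit of data at each DC, and places one PS. It pays four costs.

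**1) Data transfer.** Each unit shipped from $u$ to $u'$ costs $d(u,u')$.

**2) Rent.** Running $h$ workers and PSs at a DC costs $a\min\{h,l\}+b\max\{h-l,0\}$. The list price $a$, the discounted price $b<a$ and the threshold $l$ may depend on the DC.

**3) Deployment.** A fee $\kappa$ is paid for each DC that hosts a worker or the PS now but hosted neither in the previous slot. Initially nothing is deployed.

**4) Communication.** A worker at $u$ costs $d(u,u')$ when the PS is at $u'$.

In [1] the number of workers is the minimum needed, and its constraints (8i)–(8j) then connect every worker to the PS. We keep one connection per worker and allow the online algorithm extra workers. Our offline solutions use no extra workers.

The competitive ratio is the supremum of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over inputs fixed in advance. The algorithm knows the network and the prices, and has unlimited computation.

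### 3.2 Bundle Requests

A *catalog* has a finite set of *cells*, each with a finite set of *labels*. A *site* is a pair $(c,y)$ of a cell and one of its labels. A *request type* $\tau$ reads a set $C_\tau$ of cells and has a set $A_\tau$ of accepted labelings of $C_\tau$.

Requests arrive one at a time, and the catalog is known in advance. The algorithm answers $\tau$ irrevocably with some $\sigma\in A_\tau$. This adds one unit of *load* to every site in the bundle $\{(c,\sigma(c)):c\in C_\tau\}$.

The *size* of an instance is the largest of four numbers: sites, request types, pairs $(\tau,\sigma)$ with $\sigma\in A_\tau$, and requests. Logarithms are to base 2.

**TABLE 1: Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $D$ | number of phases | $r$ | recursion depth |
| $k$ | bound on bundle size | $N$ | instance size |
| $n$ | number of requests | $n_c$ | number of requests reading cell $c$ |
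| $\mathbb F$ | field of prime order $q$ | $\Lambda(c)$ | list of labels at cell $c$ |
| $\delta_i$ | degree that level $i$ encodes | $\Delta_i$ | degree that level $i$ decodes |

### 3.3 Proof Idea

The offline solution uses one label per cell. Its main expense is a table of a hidden polynomial $p$, which serves all $D$ phases. Each phase also has auxiliary cells, which serve only that phase and are correspondingly cheaper. An online algorithm can afford a list of up to about $D$ labels per cell.

- **Step 1** (Sec. 4). We build a *reader*, a set of auxiliary cells from which a value of a polynomial can be obtained by reading few of them. If every list is short, the values obtained come from a few low-degree polynomials.
- **Step 2** (Sec. 5). Phase $j$ reveals $p(j)$ and compares the table with a reader that enforces this value. The lists bought earlier fit only a few polynomials, and these almost surely have the wrong value at $j$. So the algorithm pays again in every phase.
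- **Step 3** (Sec. 6). Sites become DCs, and the position of the PS selects the bundle.

## 4 A Reader That Tolerates Lists

### 4.1 Tables and Low-Degree Polynomials

An *$L$-table* on a set $X$ assigns to each $x\in X$ a list $\Lambda(x)\subseteq\mathbb F$ of size at most $L$. For $Y\subseteq X$, the *agreement* $\mathrm{agr}_Y(g)$ of a function $g$ is the fraction of $x\in Y$ with $g(x)\in\Lambda(x)$.

In this subsection, polynomials have total degree at most $\Delta$, where $1\le\Delta<q$. Two distinct ones coincide on at most a $\Delta/q$ fraction of a vector space. A nonzero one vanishes on at most $\Delta$ hyperplanes. All subspaces and hyperplanes are linear.

**Lemma 1.** *Fix an $L$-table on $X$ and a family of functions, any two of which coincide on at most an $\alpha^2/(2L)$ fraction of $X$. At most $2L/\alpha$ of them have agreement at least $\alpha$.*

*Proof.* Suppose $\nu\ge1$ functions do. Let $\mu(x,y)$ count those with value $y$ at $x$, and put $M=\mathbb E_x\sum_{y\in\Lambda(x)}\mu(x,y)$. Then $M\ge\nu\alpha$. Counting pairs of functions gives
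$$\mathbb E_x\sum_{y\in\Lambda(x)}\mu(x,y)^2\le M+\frac{\nu^2\alpha^2}{2L}\le M+\frac{M^2}{2L}.$$
By Cauchy–Schwarz, $M^2\le LM+M^2/2$. Hence $\nu\alpha\le M\le2L$. □

**Lemma 2.** *Let $H_0,\dots,H_j$ be distinct hyperplanes of a space $U$, such that any three of their defining forms are linearly independent. Let $g_i$ be a polynomial on $H_i$, and suppose these polynomials coincide on all pairwise intersections. Then one polynomial on $U$ extends them all.*

*Proof.* We use induction on $j$, for all degree bounds at once. A negative degree bound means the zero polynomial, and that case is trivial.

Let $\ell_0$ define $H_0$, and extend $g_0$ to $Q_0$ without raising its degree. This settles $j=0$. For $i\ge1$, the polynomial $g_i-Q_0$ vanishes on $H_i\cap H_0$. So it equals $\ell_0g_i'$ on $H_i$, with $\deg g_i'\le\Delta-1$. The form $\ell_0$ is nonzero on every $H_i\cap H_{i'}$ with $i,i'\ge1$, so the $g_i'$ also coincide pairwise. By induction they have a common extension $Q'$ of degree at most $\Delta-1$. Take $Q_0+\ell_0Q'$. □

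**Lemma 3.** *There is an absolute constant $C\ge3$ with the following property. Let $0<\gamma\le1/2$ and $q\ge(2L\Delta/\gamma)^C$. Fix an $L$-table on a space $U$ of dimension $e\ge5$, and a nonzero $a\in U$. Let $H$ be uniform in the set $\mathcal H$ of hyperplanes containing $a$. With probability at least $1-2\gamma$, every polynomial $g$ on $H$ with $\mathrm{agr}_H(g)\ge\gamma$ extends to a polynomial $Q$ on $U$ with $\mathrm{agr}_U(Q)\ge\mathrm{agr}_H(g)-\gamma$.*

*Proof.* Put $\theta=\gamma^4/(10L)$ and $\gamma'=\theta\gamma/8$. Each requirement on $q$ below is polynomial in $L\Delta/\gamma$ and independent of $e$. Note that $|\mathcal H|\ge q^3$.

Call $H$ *bad* if it carries a polynomial $g_H$ of agreement at least $\gamma$ that has no extension of agreement at least $\gamma'$. Fix one such $g_H$ for each bad $H$. Steps 1–3 show that at most a $\gamma$ fraction of $\mathcal H$ is bad. Suppose otherwise. Call two hyperplanes *adjacent* if they are distinct, both are bad, and their polynomials coincide on the intersection.

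**Step 1: many pairs are adjacent.** Choose $x$ uniformly in $U\setminus\mathbb Fa$. Then choose $H,H'$ independently and uniformly among the members of $\mathcal H$ that contain $x$. The hyperplane $H$ is uniform in $\mathcal H$, and given $H$, the point $x$ is uniform in $H\setminus\mathbb Fa$. Therefore
$$\Pr[H\text{ is bad and }g_H(x)\in\Lambda(x)]\ge\gamma(\gamma-1/q)\ge\gamma^2/2 .$$
Cauchy–Schwarz over $x$ and the at most $L$ labels at $x$ gives
$$\Pr[H,H'\text{ are bad and }g_H(x)=g_{H'}(x)]\ge\gamma^4/(4L)=2.5\,\theta .$$
The case $H=H'$ has probability at most $1/q$. Given $H\ne H'$, the pair is uniform among distinct pairs, and $x$ is uniform in $(H\cap H')\setminus\mathbb Fa$. So distinct nonadjacent pairs contribute at most $2\Delta/q$. Hence the fraction of all ordered pairs in $\mathcal H$ that are adjacent is at least $2.5\theta-(2\Delta+2)/q\ge2\theta$.

**Step 2: adjacency is nearly transitive.** For independent uniform $H_0,H_1,H_2\in\mathcal H$, we claim that
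$$\Pr[H_0\text{ is adjacent to }H_1\text{ and }H_2,\text{ but }H_1,H_2\text{ are not adjacent}]\le(\Delta+1)/q. \tag{1}$$
The case $H_1=H_2$ contributes at most $1/q$. Otherwise fix distinct, bad, nonadjacent $H_1,H_2$. Their polynomials have a nonzero difference on $Y=H_1\cap H_2$. If $H_0$ is adjacent to both, this difference vanishes on $H_0\cap Y$. So $H_0\cap Y$ is one of at most $\Delta$ hyperplanes of $Y$. Since $\dim Y\ge3$, at least $q+1$ hyperplanes of $Y$ contain $a$, and each is equally likely to be $H_0\cap Y$. This proves (1).

**Step 3: gluing.** By Step 1, at least a $\theta$ fraction of the hyperplanes are adjacent to at least a $\theta$ fraction of $\mathcal H$. By (1), one of them, say $H_0$, has the following property. Two independent uniform neighbors of $H_0$ fail to be adjacent with probability at most $\xi=(\Delta+1)/(\theta^3q)$. Also, the form of a uniform neighbor lies in the span of two given forms with probability at most $(q+1)/(\theta|\mathcal H|)\le\xi$.

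Draw $\Delta+2$ independent neighbors of $H_0$. With probability at least $1-(\Delta+3)^3\xi\ge1/2$, these and $H_0$ satisfy the hypotheses of Lemma 2. Fix the first $\Delta+1$ neighbors so that this holds for at least half of the choices of the last one.

Each such choice gives a common extension. All these extensions are equal, because they coincide on $\Delta+1$ distinct hyperplanes. Thus a single polynomial $Q$ extends $g_{H_0}$, and also extends $g_H$ for at least a $\theta/2$ fraction of $H\in\mathcal H$. Its agreement on $U\setminus\mathbb Fa$ is at least $(\theta/2)(\gamma/2)$, so $\mathrm{agr}_U(Q)\ge\gamma'$. This contradicts the choice of $g_{H_0}$.

**Step 4: the extension keeps its agreement.** By Lemma 1, at most $2L/\gamma'$ polynomials $Q$ have $\mathrm{agr}_U(Q)\ge\gamma'$. Fix one. Let $\ell$ be a uniform linear form with $\ell(a)=0$, and put
$$J=q^{1-e}\,\bigl|\{x\notin\mathbb Fa:\ Q(x)\in\Lambda(x),\ \ell(x)=0\}\bigr| .$$
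Then $\mathbb E J\le\mathrm{agr}_U(Q)$. The events $\ell(x)=0$ and $\ell(x')=0$ are independent unless $a,x,x'$ are linearly dependent. There are at most $q^{e+2}$ such pairs, each with covariance at most $1/q$. So $\mathrm{Var}\,J\le q^{3-e}\le q^{-2}$.

For $\ell\ne0$, the hyperplane $H=\ker\ell$ is uniform in $\mathcal H$, and $\mathrm{agr}_H(Q)\le J+\gamma/2$. Chebyshev's inequality gives
$$\Pr_H[\mathrm{agr}_H(Q)>\mathrm{agr}_U(Q)+\gamma]\le8/(\gamma q)^2 .$$
The sum of these probabilities over all $Q$ is at most $\gamma$. Adding the probability that $H$ is bad proves the lemma. □

**Lemma 4.** *Let $m\ge5$, $0<\eta\le1$ and $q\ge(4mL\Delta/\eta)^C$. Fix an $L$-table on $\mathbb F^m$ and a nonzero $a$. Let $V$ be a uniform 4-dimensional subspace containing $a$. With probability at least $1-\eta$, every polynomial on $V$ of agreement at least $\eta$ extends to a polynomial on $\mathbb F^m$ of agreement at least $\eta/2$.*

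*Proof.* Generate $V$ by passing $m-4$ times to a uniform hyperplane containing $a$. Apply Lemma 3 at each step with $\gamma=\eta/(2m)$. The failure probabilities sum to at most $\eta$. Going back up the chain, the agreement drops by at most $\gamma$ per step, so it stays above $\eta/2\ge\gamma$. □

### 4.2 Reader Design

Let $e_1,\dots,e_4$ be the standard basis of $\mathbb F^4$. Define
$$\mathcal I(\delta)=\{f\in\mathbb F[t_1,\dots,t_4]:\ \deg f\le\delta,\ f(0)=f(e_1)=0\},\qquad Z=\mathbb F^4\setminus\mathbb Fe_1 .$$
The next lemma lowers the degree and merges the two prescribed zeros into one. Because of this merging, only one value has to be passed to the next level of the recursion.

**Lemma 5.** *For integers $h,s\ge2$ there is a polynomial map $\varphi:\mathbb F^4\to\mathbb F^{8s}$ of degree at most $2h^{s-1}+1$ with two properties. First, $\varphi(t)=0$ exactly when $t\in\{0,e_1\}$. Second, every $f\in\mathcal I(h^s-1)$ equals $G\circ\varphi$ for some $G$ with $G(0)=0$ and $\deg G\le4s(h-1)$.*

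*Proof.* Put $\psi=(t_1^2-t_1,\,t_2,\,t_3,\,t_4)$. The coordinates of $\varphi$ are $\psi_i^{h^j}$ and $t_1\psi_i^{h^j}$, for $1\le i\le4$ and $0\le j<s$. The degree bound and the first property are immediate.

Repeated division by $t_1^2-t_1$ writes $f=A(\psi)+t_1B(\psi)$, where all exponents in $A$ and $B$ are below $h^s$. Since $f(0)=f(e_1)=0$, neither $A$ nor $B$ has a constant term. Write the exponents in base $h$. Each monomial of $A$ or $B$ becomes a product of between $1$ and $4s(h-1)$ factors $\psi_i^{h^j}$. For a monomial of $B$, absorb $t_1$ into one of the factors. □

**Parameters.** Fix integers $D\ge4$ and $1\le r\le\lceil\log\log D\rceil$. Put
$$s=\lceil(\log D)^{1/r}\rceil\ge2,\qquad m=8s,\qquad \eta=\frac1{32rD^2}.$$
Starting from $\delta_r=D$, define for $i=r,\dots,1$
$$h_i=\lfloor\delta_i^{1/s}\rfloor+1,\qquad \delta_{i-1}=4s(h_i-1).$$
Then put $\Delta_0=\delta_0$ and $\Delta_i=(2h_i^{s-1}+1)\Delta_{i-1}$.

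Downward induction gives $\delta_i\le(4s)^2D^{s^{i-r}}$. Since $s^r\ge\log D$, we have $\delta_0\le32s^2$. Also $2h_i^{s-1}+1\le2^{s+1}\delta_i$, so
$$\log\Delta_r=O(rs+\log D)=O(\log D).$$
Let $q$ be a prime between $(4mD\Delta_r/\eta)^C$ and twice that number. Then $q=D^{O(1)}$, with an absolute exponent.

**The readers.** For $0\le i\le r$ we define a reader $\mathcal R_i$. It has cells, and a *test* for each query $z\in Z$ and seed $\omega\in\Omega_i=(\mathbb F^m)^{3i}$. A test reads some cells, accepts some of their labelings, and gives each accepted labeling an *output* in $\mathbb F$. The *anchor* of a seed is its first vector. The empty seed has a fixed dummy anchor.

The reader $\mathcal R_0$ has one cell, whose label set is $\mathcal I(\delta_0)$. On query $z$, the test accepts every label $f$ and outputs $f(z)$.

For $i\ge1$, let $\varphi$ be the map of Lemma 5 for $h_i$ and $s$. The reader $\mathcal R_i$ has a *point cell* for each $x\in\mathbb F^m$, with label set $\mathbb F$. For each nonzero $a\in\mathbb F^m$ and each 4-dimensional subspace $V\ni a$, it also has a separate copy $\mathcal R^{a,V}$ of $\mathcal R_{i-1}$. For each such pair, fix a linear bijection $\iota:\mathbb F^4\to V$ with $\iota(e_1)=a$.

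**Test of $\mathcal R_i$ on query $z$ and seed $(w,w',w'',\omega')$:**

1. Put $a=\varphi(z)$, which is nonzero.
2. If $a,w,w',w''$ are linearly dependent, read only the point cell $a$, accept, and output its label.
3. Otherwise let $V$ be their span and put $z'=\iota^{-1}(w)\in Z$. Read the point cells $a$ and $w$, and the cells of the test $(z',\omega')$ in $\mathcal R^{a,V}$.
4. Accept a labeling $\sigma$ if the inner test accepts it with an output $o$ such that $\sigma(w)=\sigma(a)z'_1+o$. Output $\sigma(a)$.

A test of $\mathcal R_i$ reads at most $2i+1$ cells.

### 4.3 Reader Analysis

A labeling is *drawn from* lists $\Lambda$ if each of its labels belongs to the list of its cell.

**Theorem 1.** *For $0\le i\le r$, the reader $\mathcal R_i$ has the following properties.*

*(Completeness.) For each $f\in\mathcal I(\delta_i)$, some labeling of all cells is accepted by every test $(z,\omega)$ with output $f(z)$.*

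*(Soundness.) Give every cell a list of at most $D$ labels. Then each anchor $w$ can be assigned a set $\mathcal L(w)\subseteq\mathcal I(\Delta_i)$ of size at most $D$ so that the following holds for every $z\in Z$. With probability at least $1-4iD^2\eta$ over a uniform seed $\omega$, with anchor $w$, every accepted labeling drawn from the lists has its output in $\{f(z):f\in\mathcal L(w)\}$.*

*Proof.* For $i=0$, completeness is immediate, and $\mathcal L$ is the list of the single cell. Let $i\ge1$.

**Step 1: completeness.** Write $f=G\circ\varphi$ by Lemma 5, and label each point cell $x$ by $G(x)$. The polynomial $G(\iota(t))-G(a)t_1$ belongs to $\mathcal I(\delta_{i-1})$. Use it to label $\mathcal R^{a,V}$, by induction. Every test accepts and outputs $G(\varphi(z))=f(z)$.

**Step 2: the decoded sets.** The lists on the point cells form a $D$-table $\Lambda$. Let $\mathcal Q$ consist of the polynomials $Q$ on $\mathbb F^m$ with degree at most $\Delta_{i-1}$, agreement at least $\eta/2$, and $Q(0)=0$. By Lemma 1, $|\mathcal Q|\le4D/\eta$.

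If the members of $\mathcal Q$ take distinct values at $w$, put
$$\mathcal L(w)=\{Q\circ\varphi:\ Q\in\mathcal Q,\ Q(w)\in\Lambda(w)\}.$$
Otherwise put $\mathcal L(w)=\emptyset$. In both cases $|\mathcal L(w)|\le D$. Lemma 5 gives $\mathcal L(w)\subseteq\mathcal I(\Delta_i)$. These sets do not depend on the query.

**Step 3: the exceptional seeds.** Fix $z$, and hence $a$. Given that $a,w,w',w''$ are independent, $V$ is uniform among the 4-dimensional subspaces containing $a$. Given also $V$ and $\omega'$, the point $w$ is uniform in $V\setminus\mathbb Fa$.

Let $\mathcal L^{a,V}$ denote the sets that induction provides for $\mathcal R^{a,V}$, and let $\bar w$ be the anchor of $\omega'$. A *candidate* is a polynomial $g$ on $V$ of the form
$$g(\iota(t))=vt_1+f'(t),\qquad v\in\Lambda(a),\quad f'\in\mathcal L^{a,V}(\bar w).$$
There are at most $D^2$ candidates, and they are determined by $V$ and $\omega'$. Each has degree at most $\Delta_{i-1}$ and satisfies $g(0)=0$ and $g(a)=v$.

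We exclude four events.

1. The four vectors are dependent, or two members of $\mathcal Q$ coincide at $w$. This has probability at most $1/q+(4D/\eta)^2\Delta_{i-1}/q\le\eta$.
2. The conclusion of Lemma 4, for degree $\Delta_{i-1}$, fails for $V$. This has probability at most $\eta$.
3. The soundness conclusion fails for the inner test $(z',\omega')$. The seed $\omega'$ is independent of $(w,w',w'')$, so this has probability at most $4(i-1)D^2\eta$.
4. Some candidate $g$ with $\mathrm{agr}_V(g)<\eta$ satisfies $g(w)\in\Lambda(w)$. Conditioning on $V$ and $\omega'$ bounds this probability by $2D^2\eta$.

These probabilities sum to at most $4iD^2\eta$.

**Step 4: decoding.** Suppose none of the four events occurs, and let $\sigma$ be an accepted labeling drawn from the lists. The inner output is $f'(z')$ for some $f'\in\mathcal L^{a,V}(\bar w)$. Let $g$ be the candidate formed from $v=\sigma(a)$ and $f'$.

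Acceptance gives $g(w)=\sigma(w)\in\Lambda(w)$. Since event 4 does not occur, $\mathrm{agr}_V(g)\ge\eta$. Since event 2 does not occur and $g(0)=0$, the polynomial $g$ extends to some $Q\in\mathcal Q$. We have $Q(w)\in\Lambda(w)$, so $Q\circ\varphi\in\mathcal L(w)$. The output is $\sigma(a)=g(a)=Q(\varphi(z))$, as required. □

## 5 A Hard Request Sequence

### 5.1 Sequence Design

Keep the parameters of Sec. 4.2, and let $X=\mathbb F\setminus\{1,\dots,D\}$. The catalog has a *base cell* for each $x\in X$, with label set $\mathbb F$. It also has $D$ separate copies of $\mathcal R_r$, one for each phase.

There is a request type $(j,\beta,x,\omega)$ for each $j\in\{1,\dots,D\}$, $\beta\in\mathbb F$, $x\in X$ and $\omega\in\Omega_r$. It reads the base cell $x$ and the cells of the test $((x-j)e_2,\omega)$ in copy $j$. It accepts $\sigma$ if that test accepts with output $\sigma(x)-\beta$. We discard cells that no type reads.

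The adversary draws $\beta_1,\dots,\beta_D\in\mathbb F$ independently and uniformly. Phase $j$ presents the requests $(j,\beta_j,x,\omega)$ for all $x$ and $\omega$, in a fixed order. The total number of requests is $n=D|X||\Omega_r|$.

### 5.2 Load Analysis

Let $n_c$ be the number of requests that read cell $c$. For the loads produced by an algorithm, define
$$\Phi=\sum_{(c,y)}\min\Bigl\{\mathrm{load}(c,y),\ \frac{2n_c}{D}\Bigr\}.$$

**Theorem 2.** *Let $D\ge4$ and $1\le r\le\lceil\log\log D\rceil$ be integers, and put $k=2r+2$. The instances above have size $N$ with*
$$\log N=O\bigl(r(\log D)^{1+8/r}\bigr), \tag{2}$$
*where the implied constant is absolute. They have the following properties.*

*(a) Each request reads between $2$ and $k$ cells, and the numbers $n_c$ do not depend on $\beta_1,\dots,\beta_D$.*

*(b) For every sequence, one labeling of all cells is accepted by all of its requests.*

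*(c) Every deterministic online algorithm has $\mathbb E[\Phi]\ge n/2$.*

*Proof.* Each level of the reader contains at most $q^{4m}$ copies of the level below. So there are $q^{O(rs)}$ cells, request types and requests. A request reads at most $2r+1$ cells with $q$ labels each. It reads at most one further cell, which has $|\mathcal I(\delta_0)|=q^{O(s^8)}$ labels. Hence $\log N=O((rs+s^8)\log D)$. Since $s\le2(\log D)^{1/r}$, this gives (2).

Part (a) holds because the cells read by a type do not depend on $\beta$.

For (b), let $p$ be the polynomial of degree below $D$ with $p(j)=\beta_j$ for all $j$. Label each base cell $x$ by $p(x)$. The polynomial $p(j+t_2)-\beta_j$ lies in $\mathcal I(D)$. Use it to label copy $j$ by Theorem 1. The test on query $(x-j)e_2$ then outputs $p(x)-\beta_j$, so every request accepts.

For (c), fix a phase $j$ and the values $\beta_1,\dots,\beta_{j-1}$.

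**Step 1: the old table misses the new value.** For a base cell $x$, let $\Lambda(x)$ contain the labels whose load is at least $n_x/D$ *before* phase $j$. This is a $D$-table on $X$, and it does not depend on $\beta_j$.

Call a univariate polynomial of degree at most $\Delta_r$ *popular* if its agreement on $X$ is at least $\eta$. Distinct polynomials of this degree coincide on at most a $2\Delta_r/q$ fraction of $X$. By Lemma 1, at most $2D/\eta$ are popular. So with probability at least $1-2D/(\eta q)\ge7/8$, no popular polynomial has value $\beta_j$ at $j$. Fix such a $\beta_j$. The algorithm's answers in phase $j$ are now determined.

**Step 2: few answers are drawn from the lists.** For a cell $c$ in copy $j$, let $\Lambda(c)$ contain the labels whose load is at least $n_c/D$ at the *end* of phase $j$. There are at most $D$ of them. Apply Theorem 1 to these lists to obtain the sets $\mathcal L(w)$.

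Choose $(x,\omega)$ uniformly, and let $w$ be the anchor of $\omega$. Suppose the answer to $(j,\beta_j,x,\omega)$ is drawn from $\Lambda$. Then one of two events occurs.

- The soundness conclusion fails. This has probability at most $4rD^2\eta=1/8$.
- Some $f\in\mathcal L(w)$ satisfies $\beta_j+f((x-j)e_2)\in\Lambda(x)$.

In the second event, consider $\beta_j+f((x-j)e_2)$ as a polynomial in $x$. It has degree at most $\Delta_r$ and value $\beta_j$ at $j$, so it is not popular. The set $\mathcal L(w)$ has at most $D$ members and is independent of $x$. So this event has probability at most $D\eta\le1/8$.

Thus at least $3/4$ of the answers in phase $j$ use a site outside the lists.

**Step 3: each such answer raises $\Phi$.** A site $(c,y)$ outside the lists ends phase $j$ with load below $2n_c/D$. For a cell of copy $j$, this follows from the definition. For a base cell, the load was below $n_c/D$ before the phase, and the phase reads the cell exactly $n_c/D$ times.

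Every use of such a site during the phase therefore raises $\Phi$ by one, and $\Phi$ never decreases. Summing over the phases gives $\mathbb E[\Phi]\ge\frac78\cdot\frac34\,n\ge n/2$. □

## 6 Lower Bounds on the Competitive Ratio

Each proof below bounds the expected cost of every deterministic algorithm from below, and bounds the optimum of every sequence from above. Averaging over an algorithm's random choices extends the conclusion to randomized algorithms. We use $\sum_cn_c\le kn$ throughout.

### 6.1 Covering with Bundles

In *online bundle covering*, each site has a price, which is paid once when the site is first used.

**Theorem 3.** *For all large $N$, every randomized algorithm for online bundle covering has competitive ratio $N^{\Omega(1/\log\log N)}$ on instances of size at most $N$, with bundles of $O(\log\log N)$ sites. For each fixed $\varepsilon\in(0,1)$ and all large $N$, the ratio is at least $\exp((\log N)^{1-\varepsilon})$ with bundles of $O(1/\varepsilon)$ sites. In both cases the prices are integers at most $N$.*

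*Proof.* Give the site $(c,y)$ price $n_c$ in the instances of Theorem 2. By (b), the optimum is at most $kn$. The total price $M$ of the sites that an algorithm uses satisfies
$$M\ge\frac D2\,\Phi,\qquad\text{so}\qquad\mathbb E[M]\ge\frac{Dn}4 . \tag{3}$$
The ratio is therefore at least $D/(4k)$.

For $r=\lceil\log\log D\rceil$, the logarithm of the size is $O(\log D\log\log D)$ by (2). So we may take $D=N^{\Omega(1/\log\log N)}$.

For $r=\lceil8/\varepsilon\rceil$, we may take $\log D=\Omega_\varepsilon((\log N)^{r/(r+8)})$. The second claim follows because $r/(r+8)>1-\varepsilon$. □

### 6.2 Cumulative Volume Discounts

Now regard each site as a DC and each request as a job. A job uses one unit of resource at every DC of the bundle chosen from its menu. A DC with threshold $l$ and total usage $h$ over the billing period charges
$$\min\{h,l\}+\frac1\rho\max\{h-l,0\}. \tag{4}$$
All DCs have the same list price and the same discount. The charge lies between $h/\rho$ and $h$. Hence always choosing a smallest bundle, without regard to discounts, is $\rho$-competitive.

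**Theorem 4.** *Let $\rho\ge2$ and $1\le r\le\lceil\log\log2\rho\rceil$ be integers. Under cumulative billing (4), every randomized online algorithm has ratio at least $\rho/(8r+8)$ on instances with bundles of at most $2r+2$ DCs and size $\exp(O(r(\log2\rho)^{1+8/r}))$. In particular, for large $\rho$ the ratio is $\Omega(\rho/\log\log\rho)$ on instances of size $\rho^{O(\log\log\rho)}$.*

*Proof.* Apply Theorem 2 with $D=2\rho$, and give the site $(c,y)$ threshold $n_c/\rho$. The algorithm's bill is at least $\Phi$, so its expectation is at least $n/2$. The labeling in (b) uses one site per cell and pays at most $2n_c/\rho$ there. The optimum is thus at most $2kn/\rho$, and the ratio is at least $\rho/(4k)$. □

### 6.3 Placement of Workers and the Parameter Server

**Theorem 5.** *For all large $R$, every randomized online algorithm for the placement problem of Sec. 3.1 has competitive ratio $R^{\Omega(1/\log\log R)}$. This holds for one job, $R$ DCs and $T\le R$ slots, with symmetric, non-metric link costs in $\{0,1\}$. The data volumes and the deployment fee are integers at most $R^2$.*

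*Proof.* Take the instances of Theorem 2 with $r=\lceil\log\log D\rceil$. Put $S=\sum_cn_c$, so that $n\le S\le kn$. Set $\kappa=n$ and $W=\kappa S$.

**Step 1: the network.** There are four kinds of DCs:

- a *source* $(c,i)$ for each cell $c$ and $1\le i\le n_c$;
- a *compute DC* $(c,y,i)$ for each site $(c,y)$ and $1\le i\le n_c$;
- a *hub* $(\tau,\sigma)$ for each type $\tau$ and $\sigma\in A_\tau$;
- a *tag* $\tau$ for each type $\tau$.

The following links are *free*, meaning that they cost $0$ in both directions:

- each source $(c,i)$ to every $(c,y,i)$;
- each hub $(\tau,\sigma)$ to its tag $\tau$;
- each hub $(\tau,\sigma)$ to $(c,\sigma(c),i)$, for all $c\in C_\tau$ and all $i$.

All other links cost $1$. Use any tariffs whose list prices are at most $1/(n(S+2)W)$.

Each request occupies one slot, so $T=n$. For a request $\tau$, the tag $\tau$ and every source $(c,i)$ with $c\in C_\tau$ produce $W$ units of data. We call these DCs the *origins* of the slot. No other DC produces data.

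**Step 2: the offline cost.** Let $\sigma^*$ be the labeling from Theorem 2(b). The offline solution stays deployed in the $S$ compute DCs $(c,\sigma^*(c),i)$.

For a request $\tau$, it places the PS at the hub $(\tau,\sigma^*|_{C_\tau})$. It ships the data of each active source $(c,i)$ to $(c,\sigma^*(c),i)$. The tag ships one unit to each of the remaining DCs among these $S$, which keeps a worker there, and processes the rest of its data locally. There is exactly one worker per unit of data.

Transfer and communication each cost at most $S$ per slot. Deployment costs at most $\kappa(S+2n)$ in total. At most $(S+2)W$ workers and PSs run in any slot, so the total rent is at most $1$. Hence
$$\mathrm{OPT}\le2Sn+n(S+2n)+1\le6nS\le6kn^2. \tag{5}$$

**Step 3: a cheap slot selects a bundle.** Call a slot with request $\tau$ *clean* if, for some $\sigma\in A_\tau$, the PS is at $(\tau,\sigma)$ and there is a worker at every $(c,\sigma(c),i)$ with $c\in C_\tau$. We claim that a slot is clean whenever its transfer and communication cost is below $W$.

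Let the PS be at $u^*$. Data from an origin $u$ that are processed at $u'$ account for cost at least $d(u,u')+d(u',u^*)$ per unit. If the total is below $W$, every origin $u$ sends some data to a DC $u'$ with $d(u,u')=d(u',u^*)=0$. In particular, $u^*$ is within two free links of every origin.

The DCs within two free links of a source $(c,i)$ are that source, the DCs $(c,y,i)$, and some hubs. At least two different sources are active, so $u^*$ is a hub. The only hubs within two free links of the tag $\tau$ are its own, so $u^*=(\tau,\sigma)$ for some $\sigma\in A_\tau$. For an active source $(c,i)$, the only possible $u'$ is then $(c,\sigma(c),i)$. This DC receives data and therefore hosts a worker. The claim follows.

**Step 4: the online cost.** From a deterministic placement algorithm we obtain an online algorithm for the bundle requests. In a clean slot it answers with the $\sigma$ of the PS's hub. In any other slot it answers with an arbitrary accepted labeling. Let $M$ be the sum of $n_c$ over the sites $(c,y)$ that it uses.

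If a site $(c,y)$ is used in a clean slot, the placement algorithm has paid $\kappa$ at each of the $n_c$ DCs $(c,y,i)$. A slot that is not clean adds at most $S$ to $M$, and costs at least $W=\kappa S$ in transfer and communication. Hence $\mathrm{ALG}\ge\kappa M$. By (3),
$$\mathbb E[\mathrm{ALG}]\ge Dn^2/4 .$$
Together with (5), this gives a ratio of at least $D/(24k)$.

**Step 5: the size.** The network has at most $4N^2=D^{O(\log\log D)}$ DCs. Given $R$, choose $D=R^{\Omega(1/\log\log R)}$ so that the network fits, and pad it with DCs that have no data and no free links. There are $S$ sources, so $T=\kappa=n\le S\le R$ and $W\le R^2$. Finally $k=O(\log\log D)$, so $D/(24k)=R^{\Omega(1/\log\log R)}$. □

**Remark.** The bound also holds for asymmetric link costs that satisfy the directed triangle inequality. Make the free links one-way: source to compute DC, compute DC to hub, and tag to hub. Add a free link from each source to every hub that it reaches. The free links are now transitive, which is the triangle inequality for costs in $\{0,1\}$.

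Give sources and hubs list price $2$ and discounted price $1$. In a slot of total cost below $W$, every origin must then process some data at a compute DC or a tag, using free links only. For the tag this forces the PS to be at $\tau$ or at one of its hubs. For the sources it then forces a clean slot. The offline cost grows by at most $2n$, and the rest of the proof is unchanged up to constants.

## 7 Concluding Remarks

With general link costs, online placement of a parameter-server job admits no competitive ratio polylogarithmic in the size of the instance. The obstacle is lack of information and persists with unlimited computation. A polylogarithmic guarantee must therefore restrict the model, for example through its link costs or its range of prices. Under cumulative billing with general menus, there are instances on which no broker does much better than one that ignores the discounts.

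Three questions are left open here. Our bound is almost polynomial, and we have not proved $R^{\Omega(1)}$ for a polynomial horizon. Our method would give it from a reader of constant depth and polynomial size, a requirement close to the sliding scale conjecture for PCPs [16]. We also prove nothing for link costs that form a symmetric metric. Finally, Theorem 5 draws its hardness from deployment fees and Theorem 4 from cumulative billing, so neither isolates the effect of discounts applied slot by slot.
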